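\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\usepackage{parskip}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Ext}{Ext}

\title[Optimal error bounds for trained Inf-Sup networks]
{Optimal a priori error bounds for Inf-Sup networks trained by stochastic gradient descent--ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An Inf-Sup network solves an elliptic boundary value problem with two neural networks: one fits the boundary data, and the other is a Lagrange multiplier for the equation. The error bound of Huo and Liu for this method contains the duality gap left by training, and its constant depends on the trained networks. We prove a bound free of both. We use $\tanh$ networks with two explicit hidden layers and train their output layers by restarted stochastic gradient descent--ascent on the original loss. For a solution in $H^s$, $s\ge2$, networks of width $O(M^d)$ reach root mean square error $O(M^{-(s-t)})$ in $H^t$ for all $0\le t\le s$. In dimension $d\ge5$ this takes $O(M^d)$ values of the source term and $O(M^{d-1})$ boundary values, and no randomized method can improve either order. In the squared $H^{1/2}$ norm, the exponent of $M^{-1}$ rises from $s-2$ to $2s-1$.
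\end{abstract}

\maketitle

\section{Introduction}

Neural networks are widely used as trial functions for partial differential equations (PDEs), because they can be trained on random points without a mesh. The error of such a solver comes from approximation, sampling and training. The first two sources have been studied in detail. The third is usually left in the final estimate as an unknown quantity. This matters most for min-max methods, where the loss need not decrease and the iterates need not converge.

Huo and Liu \cite{HL} introduced a method of this kind, Inf-SupNet. For the problem $\A u=f$ in $\Omega\subset\R^d$, $u=g$ on $\partial\Omega$, it applies stochastic gradient descent--ascent to
\begin{equation}\label{eq:L}
\mathcal L(u,v)=\tfrac12\|u-g\|_{L^2(\partial\Omega)}^2+(\A u-f,v)_{L^2(\Omega)},
\end{equation}
drawing $N$ interior and $N_b$ boundary points at every iteration. Their main theorem \cite[Theorem 3]{HL} concerns the Poisson equation, a solution in $W^{s,\infty}$ with integer $s>2$, and $\tanh$ networks with two hidden layers of width $O(M^d)$. With its Gaussian factors suppressed, it bounds the error after $n$ iterations by
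\begin{equation}\label{eq:old}
\|u_n-u\|_{H^{1/2}(\Omega)}^2+\|v_n\|_{L^2(\Omega)}^2\lesssim M^{-(s-2)}+N^{-1/2}+N_b^{-1/2}+I_{GP}.
\end{equation}
Here $I_{GP}$ is the duality gap of the empirical loss, and the implied constant depends on $\|u_n\|_{W^{s,\infty}}$ and $\|v_n\|_{W^{s-2,\infty}}$. These three quantities are not controlled, so \eqref{eq:old} does not imply convergence. In fact the loss is affine in $v$, so with unrestricted output weights the gap is infinite unless the sampled residual is orthogonal to every multiplier network. Huo and Liu close their paper by asking for a study of the training error and for an a priori estimate.

We provide both. We keep the loss, the type and size of the networks, and the uniform sampling. We specify the training as follows: the hidden layers are fixed in advance, the two output layers are updated simultaneously, and the iteration is restarted from its average $O(\log M)$ times, each time with more active neurons. For $d\ge11$, Theorem \ref{thm:main} then gives
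\begin{equation}\label{eq:new}
\E\Big[\|u_n-u\|_{H^{1/2}(\Omega)}^2+\|v_n\|_{L^2(\Omega)}^2\Big]
\le C\|u\|_{H^s(\Omega)}^2\Big(M^{-1}+(nN)^{-\frac1d}+(nN_b)^{-\frac1{d-1}}+n^{-\frac14}\Big)^{2s-1}.
\end{equation}
For $d\le10$ the bracket has one more term, $(nN)^{-1/(d+4)}$. When $5\le d\le 10$, this term disappears if the descent step uses additional points, at which no data are evaluated.

{\bf Contribution.}
\begin{itemize}
\item We obtain an a priori bound that includes the training error. It holds for all batch sizes, including $N=N_b=1$.
\item We raise the approximation exponent in \eqref{eq:old} from $s-2$ to $2s-1$. More generally, we reach the order of best approximation in every $H^t$, $0\le t\le s$. The algorithm needs only an upper bound for $s$.
\item We show that the two sampling terms in \eqref{eq:new} cannot be improved by any randomized method.
\item We allow any real $s\ge2$ and any well-posed second order Dirichlet problem with smooth coefficients, including nonsymmetric and indefinite ones.
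\end{itemize}

\subsection*{Related work}
The closest results, and the ideas that we borrow, fall into three groups.

\subsection*{Min-Max Solvers:}
Chen and Liu \cite{CL} extend the analysis of \cite{HL} to well-posed linear problems, including parabolic ones. The duality gap remains a term of their estimate. Convergence results for primal-dual training are given in \cite{LOL} for a natural gradient flow and in \cite{BBEZ} for an inexact Uzawa method. We know of no earlier result in which stochastic descent--ascent attains the optimal sample complexity of an elliptic boundary value problem.

\subsection*{Error Bounds and Optimal Rates:}
Ling, Ma and Sun \cite{LMS} prove $H^2$ rates for exact minimizers of a collocation loss over $\tanh$ networks constrained by inverse inequalities. Chen, Luo and Peng \cite{CLP} give upper and lower bounds for networks with fixed random features, with the sampling error measured in the residual norm. For noisy data, where rates are slower, minimax results are obtained in \cite{LCLYB} and, for kernel gradient descent, in \cite{LBY}. Bonito, DeVore, Petrova and Siegel \cite{BDPS} determine the best accuracy attainable from $S$ deterministic values of $f$. For $f\in H^{s-2}$ with $s-2>d/2$, it is $S^{-(s-2)/d}$ in $H^1$. Our rate in this norm is $S^{-(s-1)/d}$. That random points permit such gains, for elliptic problems and in negative norms, is due to Heinrich \cite{H06,H09}. What is new here is that the training iteration itself realizes the gain.

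\subsection*{Multilevel and Stochastic Techniques:}
Our neurons are scaled as in the preconditioner of Bramble, Pasciak and Xu \cite{BPX}. Their approximation properties follow from the perturbation method of Kyriazis and Petrushev \cite{KP}. Correcting an approximation with new samples of its residual goes back to Halton \cite{Hal}, and Krieg \cite{Kr} used it to obtain optimal $L^2$ approximation rates. Neural solvers trained in stages appear in \cite{ACLP,YH,LT}. Averaging and restarts are standard tools for saddle point problems \cite{NJLS,AHLL}. Our inf-sup estimate follows an argument of Verf\"urth \cite{V}, and our lower bound follows Bakhvalov \cite{B}.

\subsection*{Organization}
Section 2 describes the networks and the algorithm. Section 3 contains the stability estimates. Section 4 analyzes one training stage and then proves the main result, Theorem \ref{thm:main}, and the lower bound. Section 5 discusses limitations. The properties of the hidden layers are proved in the appendix.

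\noindent\textbf{Notations.}
We write $\Gamma=\partial\Omega$. The norms of $H^\sigma(\Omega)$ and $H^\sigma(\Gamma)$ are $\|\cdot\|_\sigma$ and $\|\cdot\|_{\sigma,\Gamma}$, the first being defined by restriction from $\R^d$. The $L^2$ products $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ act componentwise on vectors, and $|\cdot|$ is the Euclidean norm. We put
\[
\|r\|_*=\sup\{(r,w):\|w\|_2\le1\},\qquad \rms Y=(\E Y^2)^{1/2}.
\]
We fix an integer $\bar s\ge2$, which bounds the smoothness $s$, and set $p=4\bar s+4$. We fix a linear extension operator $\Ext$ that is bounded from $H^\sigma(\Omega)$ to $H^\sigma(\R^d)$, uniformly for $0\le\sigma\le p$. Constants $c,C,C_1,C_2$ depend only on $\Omega$, $\A$ and $\bar s$. Constants $C_R$ may also depend on the parameter $R$ introduced below.

\section{Proposed Method}

\subsection{The saddle point formulation}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary. We consider
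\begin{equation}\label{eq:pde}
\A u:=-\nabla\cdot(\mathbf a\nabla u)+\mathbf b\cdot\nabla u+\mathbf c\,u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma .
\end{equation}
The coefficients belong to $C^\infty(\bar\Omega)$, and the matrix $\mathbf a$ is symmetric and uniformly positive definite. We assume that the homogeneous problem has only the zero solution. Then, for each $\sigma\ge2$, the map
\begin{equation}\label{eq:reg}
H^\sigma(\Omega)\ni w\mapsto(\A w,w|_\Gamma)\in H^{\sigma-2}(\Omega)\times H^{\sigma-1/2}(\Gamma)
\end{equation}
is an isomorphism, and the same holds for the formal adjoint $\A^*$ \cite[Chapter 2]{LM}. The pair $(u,0)$ is a saddle point of \eqref{eq:L}.

\subsection{The hidden layers}
Let $\varphi(y)=1-\tanh|y|^2$. For a small fixed $h>0$, set
\[
\varphi_{l,k}(x)=2^{l(d/2-2)}\varphi(2^lx-hk),\qquad l\ge0,\quad k\in\mathbb Z^d .
\]
For a dyadic number $K\in\{1,2,4,\dots\}$ we use the indices
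\[
I_K=\{(l,k):\ 2^l\le K,\ \operatorname{dist}(hk,2^l\Omega)\le\sqrt K\}.
\]
These sets increase with $K$, and $\#I_K\le C\sum_{2^l\le K}(2^l+\sqrt K)^d\le CK^d$.

The quantity $|2^lx-hk|^2$ is an affine function of the $x_i$ and the $x_i^2$. We replace these by
\begin{equation}\label{eq:first}
\frac{\tanh(\epsilon x_i)}{\epsilon}\qquad\text{and}\qquad
\frac{\tanh(1+\epsilon x_i)+\tanh(1-\epsilon x_i)-2\tanh1}{\epsilon^2\tanh''(1)},
\end{equation}
respectively. Let $\Phi_K:\bar\Omega\to\R^{I_K}$ be the vector of the functions obtained from the $\varphi_{l,k}$ in this way. Each $a\cdot\Phi_K$ is a $\tanh$ network with two hidden layers, of widths $3d$ and $\#I_K$. Put
\[
Z_K=\sum_{1\le 2^l\le K}2^{l(d-4)},
\]
so that $Z_K\asymp K^{d-4}$ when $d\ge5$. The analysis uses only the following properties, which are proved in the appendix.

\begin{prop}\label{prop}
There are $h>0$ and $C$ such that, for every $K_{\max}$ and all sufficiently small $\epsilon>0$ (depending on $K_{\max}$), the following hold for dyadic $K\le K_{\max}$, $2\le\sigma\le p$ and $x,y\in\bar\Omega$.
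\begin{itemize}
\item[(F1)] $\|a\cdot\Phi_K\|_\sigma\le CK^{\sigma-2}|a|$ for all $a\in\R^{I_K}$.
\item[(F2)] There is a linear map $P_K:H^2(\Omega)\to\R^{I_K}$, independent of $\sigma$, such that $|P_Kw|\le C\|w\|_2$ and the remainder $\delta_Kw=w-P_Kw\cdot\Phi_K$ satisfies
\[
K^2\|\delta_Kw\|_0+K^{3/2}\|\delta_Kw\|_{0,\Gamma}+\|\delta_Kw\|_2\le CK^{2-\sigma}\|w\|_\sigma .
\]
\item[(F3)] $|\Phi_K(x)|^2\le CZ_K$ and $|\A\Phi_K(x)|^2\le CK^d$.
\item[(F4)] If $d\ge5$ and $|\alpha|,|\alpha'|\le2$, then
\[
|\partial^\alpha\Phi_K(x)\cdot\partial^{\alpha'}\Phi_K(y)|\le C(|x-y|+K^{-1})^{4-d-|\alpha|-|\alpha'|}.
\]
\end{itemize}
\end{prop}

\subsection{Training the Inf-Sup network}
Given points $x^i\in\Omega$ and $x_b^i\in\Gamma$, the empirical loss of \cite{HL} is
\[
\hat L_N(\theta,\tau)=\frac{|\Gamma|}{2N_b}\sum_{i=1}^{N_b}\big(u_\theta(x_b^i)-g(x_b^i)\big)^2+\frac{|\Omega|}{N}\sum_{i=1}^{N}\big(\A u_\theta(x^i)-f(x^i)\big)v_\tau(x^i).
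\]
Its gradient in $\theta$ does not involve $f$. We therefore let the descent step use $N'\ge N$ interior points, which costs no further data. The choice $N'=N$ gives the single batch of \cite{HL}.

The schedule depends on a dyadic number $R\ge2$ and a number $\Lambda\ge1$. Define
\[
\kappa=R^{\bar s+1},\qquad T=\kappa^3,\qquad
d'=\begin{cases}d+4,&d\le10,\\ d,&d\ge11.\end{cases}
\]
Stage $j$ has resolution $K_j=R^j$ and consists of $n_j=\lceil\Lambda\,\mathsf n(K_j)\rceil$ iterations, where
\begin{equation}\label{eq:budget}
\mathsf n(K)=K^4+\frac{K^4Z_K}{N}+\frac{K^3Z_K}{N_b}+\frac{K^{d'}}{N'} .
\end{equation}
Given $M\ge1$ and a budget of $n$ iterations, let $J\ge0$ be the largest integer with $K_J\le M$ and $n_1+\dots+n_J\le n$. We choose $\epsilon$ by Proposition \ref{prop} with $K_{\max}=\kappa M$.

\begin{algorithm}[ht]
\caption{\small Restarted training of the Inf-Sup network}\label{alg}
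\begin{algorithmic}
\STATE Start from an initial guess $u^0$, for instance $u^0=0$, and from $v^0=0$.
\FOR{$j=1,\dots,J$}
\STATE Set $K=K_j$, $\eta=T/n_j$, $\theta_0=0$, $\tau_0=0$, and
\[
u_\theta=u^{j-1}+\theta\cdot\Phi_K,\qquad v_\tau=K^{-1}\tau\cdot\Phi_{\kappa K}.
\]
\FOR{$i=0,\dots,n_j-1$}
\STATE Draw $N'$ points of $\Omega$ and $N_b$ points of $\Gamma$, uniformly and independently of each other and of the past. Update
\[
\theta_{i+1}=\theta_i-\eta K^3\nabla_\theta\hat L_{N'}(\theta_i,\tau_i),\qquad
\tau_{i+1}=\tau_i+\eta K^3\nabla_\tau\hat L_{N}(\theta_i,\tau_i).
\]
\ENDFOR
\STATE Set $(\bar\theta,\bar\tau)=n_j^{-1}\sum_{i<n_j}(\theta_i,\tau_i)$, $u^j=u_{\bar\theta}$ and $v^j=v_{\bar\tau}$.
\ENDFOR
\RETURN $(u_n,v_n)=(u^J,v^J)$.
\end{algorithmic}
\end{algorithm}

The sets $I_K$ are nested, so $u_n-u^0$ and $v_n$ are each a single $\tanh$ network with two hidden layers of width at most $C_RM^d$. The algorithm evaluates $f$ at most $nN$ times and $g$ at most $nN_b$ times. It solves no linear system and uses no projection or regularization. Since the points are random, it is well defined almost surely for $f\in L^2(\Omega)$.

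\section{Theoretical results}
In this section and in Section 4.1 we consider one stage. We write $\Phi=\Phi_K$, $\Psi=\Phi_{\kappa K}$ and
\[
q_\tau=K^3v_\tau=K^2\tau\cdot\Psi .
\]
By (F1), $\|q_\tau\|_2\le CK^2|\tau|$, with a constant independent of $\kappa$.

\subsection{Stability in weak norms}
We first recall a classical duality estimate.

\begin{lemma}\label{lem:weak}
For $e\in H^2(\Omega)$ we have $\|e\|_0\le C(\|\A e\|_*+\|e\|_{-1/2,\Gamma})$.
\end{lemma}

\begin{proof}
Let $\A^*w=e$ and $w|_\Gamma=0$, and let $\partial_{\mathbf a}w$ be the conormal derivative of $w$. Green's formula gives $\|e\|_0^2=(\A e,w)-(e,\partial_{\mathbf a}w)_\Gamma$. By \eqref{eq:reg} and the trace theorem, $\|w\|_2+\|\partial_{\mathbf a}w\|_{1/2,\Gamma}\le C\|e\|_0$.
\end{proof}

The multiplier network is wider than the trial network, so the usual discrete inf-sup condition is not available. The following estimate takes its place.

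\begin{theorem}\label{thm:infsup}
For $\beta\in L^2(\Gamma)$ and $\tau\in\R^{I_{\kappa K}}$, put $D(\beta,\tau)=K^{3/2}(\beta,\Phi)_\Gamma+(q_\tau,\A\Phi)$. Then
\begin{equation}\label{eq:infsup}
\|q_\tau\|_0+K^{3/2}\|\beta\|_{-3/2,\Gamma}\le C\big(|D(\beta,\tau)|+\|\beta\|_{0,\Gamma}+|\tau|\big).
\end{equation}
\end{theorem}

\begin{proof}
Write $q=q_\tau$ and $D=D(\beta,\tau)$. For $w\in H^2(\Omega)$, the decomposition $w=P_Kw\cdot\Phi+\delta_Kw$ and (F2) give
\begin{equation}\label{eq:test}
K^{3/2}(\beta,w)_\Gamma+(q,\A w)\le C\|w\|_2\big(|D|+\|\beta\|_{0,\Gamma}\big)+C\|q\|_0\|\delta_Kw\|_2 .
\end{equation}
First let $\A w=q$ and $w|_\Gamma=0$. The left side is $\|q\|_0^2$. Moreover $\|w\|_2\le C\|q\|_0$, and
\[
\|\delta_Kw\|_2\le CK^{-2}\|w\|_4\le CK^{-2}\|q\|_2\le C|\tau| .
\]
This proves the bound for $\|q\|_0$.

Next let $\A w=0$, with arbitrary boundary values in the unit ball of $H^{3/2}(\Gamma)$. Then $\|w\|_2+\|\delta_Kw\|_2\le C$. Hence \eqref{eq:test} gives $K^{3/2}\|\beta\|_{-3/2,\Gamma}\le C(|D|+\|\beta\|_{0,\Gamma}+\|q\|_0)$, and we insert the first bound.
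\end{proof}

\subsection{The effect of a single sample in high dimensions}
Define
\[
G\theta=K^3(\theta\cdot\Phi,\Phi)_\Gamma,\qquad B\theta=K^2(\theta\cdot\A\Phi,\Psi),\qquad
\cG(\theta,\tau)=(G\theta+B^\top\tau,\,-B\theta).
\]
The matrix $\cG$ is the linear part of the expected update direction. The matrix $G$ is symmetric and positive semidefinite, and (F1) gives $\|G\|\le CK^3$ and $\|B\|\le CK^2$. If $\eta\|G\|\le1$, then for $z=(\theta,\tau)$,
\begin{equation}\label{eq:nonexp}
|z-\eta\cG z|^2\le|z|^2-2\eta\,\theta\cdot G\theta+2\eta^2|G\theta|^2+2\eta^2\|B\|^2|z|^2\le(1+C\eta^2K^4)|z|^2 .
\end{equation}
Although $\cG$ has a large norm, in high dimensions it preserves the bounds (F3) for the vectors produced by single sample points. This is why one batch suffices when $d\ge11$.

\begin{lemma}\label{lem:point}
If $d\ge11$, then for all $x\in\bar\Omega$,
\[
|\cG(\Phi(x),0)|^2+|\cG(0,\Psi(x))|^2\le C_RZ_K,\qquad |\cG(\A\Phi(x),0)|^2\le CK^d .
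\]
\end{lemma}

\begin{proof}
Define $\mu$ and $\mu'$ by $(d-1)/\mu=(d+2)/2$ and $d/\mu'=(d+4)/2$. By the Sobolev embeddings, $H^{3/2}(\Gamma)$ embeds in the dual of $L^\mu(\Gamma)$, and $H^2(\Omega)$ embeds in the dual of $L^{\mu'}(\Omega)$. With $w=\theta\cdot\Phi$, (F1) therefore gives
\[
|G\theta|\le CK^3\|w\|_{L^\mu(\Gamma)},\qquad |B\theta|\le CK^2\|\A w\|_{L^{\mu'}(\Omega)} .
\]
Take $\theta=\partial^\alpha\Phi(x)$ with $|\alpha|\le2$, and put $\varrho(y)=|x-y|+K^{-1}$. By (F4), $|w|\le C\varrho^{4-d-|\alpha|}$ and $|\A w|\le C\varrho^{2-d-|\alpha|}$. Summation over dyadic shells around $x$ shows that
\[
\|\varrho^{-m}\|_{L^\mu(\Gamma)}\le CK^{m-\frac{d+2}2}\quad\Big(m>\frac{d+2}2\Big),\qquad
\|\varrho^{-m}\|_{L^{\mu'}(\Omega)}\le CK^{m-\frac{d+4}2}\quad\Big(m>\frac{d+4}2\Big).
\]
For $d\ge11$ we have $d-4>(d+2)/2$ and $d-2>(d+4)/2$. Hence $|G\theta|+|B\theta|\le CK^{d/2-2+|\alpha|}$, which proves the two bounds involving $\Phi$.

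For $\tau=\Psi(x)$ we use (F1), then (F4) at resolution $\kappa K$, and the inequality $d-4>d/2$:
\[
|B^\top\tau|=|(q_\tau,\A\Phi)|\le CK^2\|\Psi(x)\cdot\Psi\|_0\le CK^2(\kappa K)^{d/2-4}\le C_RK^{d/2-2}.\qedhere
\]
\end{proof}

\section{Error analysis}

\subsection{Error reduction in one stage}
Let $e=u^{j-1}-u\in H^2(\Omega)$ be the error at the start of the stage, regarded as deterministic. Let $e_+=e+\bar\theta\cdot\Phi$ be the error at its end. We use the seminorms
\[
\omega_K(e)=\|\A\delta_Ke\|_0+K^{3/2}\|\delta_Ke\|_{0,\Gamma},\qquad
[e]_K=K^2\|\A e\|_*+K^3\|e\|_{-3/2,\Gamma}.
\]
The first measures the part of $e$ that the trial network does not resolve. The second measures the residuals in weak norms. We combine them into
\[
\cE_K(e)=\|e\|_2+T\omega_K(e)+T^{-1}[e]_K .
\]

\begin{theorem}\label{thm:stage}
For each $R$ there is $\Lambda_0$, depending only on $R,\Omega,\A,\bar s$, such that for $\Lambda\ge\Lambda_0$,
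\begin{equation}\label{eq:stage}
\rms\Big(|\bar\theta|+K^3\|v_{\bar\tau}\|_0+[e_+]_K+\kappa K^2\|e_+\|_0\Big)\le C\,\cE_K(e).
\end{equation}
The constant $C$ does not depend on $R$.
\end{theorem}

The gain lies in the factor $\kappa$ in the last term on the left.

\begin{proof}
Write $\cE=\cE_K(e)$, $\omega=\omega_K(e)$ and $\nu=n_j$, so that $\eta\nu=T$. For $z=(\theta,\tau)$ put
\[
r_\theta=\A(e+\theta\cdot\Phi),\qquad \beta_\theta=K^{3/2}(e+\theta\cdot\Phi)|_\Gamma,\qquad
F(z)=\big(D(\beta_\theta,\tau),\,-K^2(r_\theta,\Psi)\big).
\]
The map $F$ is affine with linear part $\cG$. Let $r_i,\beta_i,q_i$ be the functions associated with $z_i=(\theta_i,\tau_i)$. The iteration reads
\begin{equation}\label{eq:iter}
z_{i+1}=z_i-\eta\big(F(z_i)+\xi_i\big),\qquad z_0=0,
\end{equation}
where $\xi_i$ has mean zero conditionally on the past. Define
\begin{gather*}
X^2=\max_{k\le\nu}\E|z_k|^2+\eta\sum_{i<\nu}\E\|\beta_i\|_{0,\Gamma}^2,\qquad
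U^2=K^{d-d'}\eta\sum_{i<\nu}\E\|q_i\|_0^2,\\
W^2=\eta^2\sum_{i<\nu}\E\big(|F(z_i)|^2+|\xi_i|^2\big).
\end{gather*}
These numbers are finite, because each step is an affine map with bounded linear part and square integrable constant part.

\emph{Step 1: the energy estimate.}
Let $z^*=(-P_Ke,0)$, with residuals $r^*$ and $\beta^*$. Then $|z^*|\le C\cE$ and $\|r^*\|_0+\|\beta^*\|_{0,\Gamma}=\omega$. We have
\[
F(z_i)\cdot(z_i-z^*)=(\beta_i,\beta_i-\beta^*)_\Gamma+(q_i,r_i-r^*)-(r_i,q_i)
\ge\tfrac12\|\beta_i\|_{0,\Gamma}^2-\tfrac12\omega^2-(q_i,r^*).
\]
Expand $|z_{i+1}-z^*|^2$, take expectations and sum. With $Q_k=\eta\sum_{i<k}q_i$, we obtain for $k\le\nu$
\begin{equation}\label{eq:energy}
\E|z_k-z^*|^2+\eta\sum_{i<k}\E\|\beta_i\|_{0,\Gamma}^2\le|z^*|^2+T\omega^2+2\omega\,\E\|Q_k\|_0+W^2 .
\end{equation}
To bound $Q_k$, sum \eqref{eq:iter}. This gives $\eta\sum_{i<k}F(z_i)=-z_k-\eta\sum_{i<k}\xi_i$. The $\xi_i$ are martingale differences, so
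\begin{equation}\label{eq:sumF}
\rms\Big|\eta\sum_{i<k}F(z_i)\Big|\le X+W .
\end{equation}
By linearity, the first component of this sum is $D(\eta\sum_{i<k}\beta_i,\ \eta\sum_{i<k}\tau_i)$. Theorem \ref{thm:infsup} and the Cauchy--Schwarz inequality give
\[
\rms\|Q_k\|_0\le C(X+W+T^{1/2}X+TX)\le C(TX+W).
\]
Since $T\ge1$ and $T\omega\le\cE$, \eqref{eq:energy} yields $X^2\le C(\cE^2+\cE X+\cE W+W^2)$. Therefore
\begin{equation}\label{eq:X}
X^2\le C(\cE^2+W^2).
\end{equation}

\emph{Step 2: step size and sampling.}
By (F1), $\|r_i\|_0\le C(\cE+|z_i|)$ and
\[
|F(z_i)|^2\le CK^4\big(\|\beta_i\|_{0,\Gamma}^2+|z_i|^2+\cE^2\big).
\]
The vector $\xi_i$ is the sum of three Monte Carlo errors. Their integrands are
\[
K^{3/2}\beta_i(x)\,(\Phi(x),0),\qquad q_i(x)\,(\A\Phi(x),0),\qquad -K^2r_i(x)\,(0,\Psi(x)),
\]
and they use $N_b$, $N'$ and $N$ points, respectively. By (F3) and $Z_{\kappa K}\le C_RZ_K$,
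\begin{equation}\label{eq:var}
\E|\xi_i|^2\le C_R\,\E\Big(\frac{K^3Z_K}{N_b}\|\beta_i\|_{0,\Gamma}^2+\frac{K^d}{N'}\|q_i\|_0^2+\frac{K^4Z_K}{N}\|r_i\|_0^2\Big).
\end{equation}
Since $\eta\,\mathsf n(K)\le T/\Lambda$, these bounds and \eqref{eq:budget} give
\begin{equation}\label{eq:W}
W^2\le C_R\Lambda^{-1}(X^2+\cE^2+U^2).
\end{equation}
If $d\ge11$, Lemma \ref{lem:point} shows that \eqref{eq:var} also holds with $\cG\xi_i$ in place of $\xi_i$. In that case
\begin{equation}\label{eq:Gxi}
\eta^2\sum_{i<\nu}\E|\cG\xi_i|^2\le C_R\Lambda^{-1}(X^2+\cE^2+U^2).
\end{equation}

\emph{Step 3: the size of the multiplier.}
We claim that, for $\Lambda$ large in terms of $R$,
\begin{equation}\label{eq:U}
U^2\le C_R(X^2+\cE^2).
\end{equation}
For $d\le10$ this follows from $K^{d-d'}=K^{-4}$ and $\|q_i\|_0\le CK^2|\tau_i|$.

For $d\ge11$ we follow the vectors $y_i=F(z_i)$. They satisfy
\[
y_{i+1}=y_i-\eta\cG y_i-\eta\cG\xi_i,\qquad |y_0|\le C[e]_K\le CT\cE,
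\]
where the bound on $y_0$ comes from (F1) and the trace theorem. For large $\Lambda$ we have $\eta\|G\|\le1$ and $(1+C\eta^2K^4)^\nu\le\exp(CT^2/\Lambda)\le2$. Since $\cG\xi_i$ has conditional mean zero, \eqref{eq:nonexp} and \eqref{eq:Gxi} give
\[
\max_{i\le\nu}\E|y_i|^2\le C_R\cE^2+C_R\Lambda^{-1}(X^2+\cE^2+U^2).
\]
By Theorem \ref{thm:infsup}, $\|q_i\|_0\le C(|y_i|+\|\beta_i\|_{0,\Gamma}+|\tau_i|)$. Squaring and summing, we get
\[
U^2\le C_R(X^2+\cE^2)+C_R\Lambda^{-1}U^2 ,
\]
which proves \eqref{eq:U} for large $\Lambda$.

In all dimensions, \eqref{eq:W} and \eqref{eq:U} now give $W^2\le C_R\Lambda^{-1}(X^2+\cE^2)$. By \eqref{eq:X}, this is at most $C_R\Lambda^{-1}(W^2+\cE^2)$. We choose $\Lambda_0$ so large that $W\le\cE$. Then \eqref{eq:X} gives
\begin{equation}\label{eq:XW}
X+W\le C\cE ,
\end{equation}
with $C$ independent of $R$.

\emph{Step 4: the averaged iterate.}
Let $\bar r=\A e_+$, $\bar\beta=K^{3/2}e_+|_\Gamma$ and $\bar q=K^3v_{\bar\tau}$ be the functions associated with $\bar z=(\bar\theta,\bar\tau)$. As $F$ is affine, $TF(\bar z)=\eta\sum_{i<\nu}F(z_i)$. Convexity, \eqref{eq:sumF} and \eqref{eq:XW} give
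\begin{equation}\label{eq:avg}
\rms|\bar z|\le C\cE,\qquad \rms\|\bar\beta\|_{0,\Gamma}\le CT^{-1/2}\cE,\qquad \rms|F(\bar z)|\le CT^{-1}\cE .
\end{equation}
Theorem \ref{thm:infsup} then yields
\begin{equation}\label{eq:avg2}
\rms\big(\|\bar q\|_0+K^{3/2}\|\bar\beta\|_{-3/2,\Gamma}\big)\le C\cE .
\end{equation}
For $\|w\|_2\le1$, write $w=P_{\kappa K}w\cdot\Psi+\delta_{\kappa K}w$. By (F2), $K^2(\bar r,w)\le C(|F(\bar z)|+\kappa^{-2}\|\bar r\|_0)$. Since $\|\bar r\|_0\le C(\cE+|\bar z|)$, it follows that
\begin{equation}\label{eq:int}
\rms\big(K^2\|\A e_+\|_*\big)\le C(T^{-1}+\kappa^{-2})\cE\le C\kappa^{-1}\cE .
\end{equation}
On the boundary, interpolation gives
\[
K^2\|e_+\|_{-1/2,\Gamma}=K^{1/2}\|\bar\beta\|_{-1/2,\Gamma}\le C\|\bar\beta\|_{0,\Gamma}^{2/3}\big(K^{3/2}\|\bar\beta\|_{-3/2,\Gamma}\big)^{1/3}.
\]
By H\"older's inequality, \eqref{eq:avg} and \eqref{eq:avg2}, the root mean square of the right side is at most $CT^{-1/3}\cE=C\kappa^{-1}\cE$. Together with \eqref{eq:int} and Lemma \ref{lem:weak}, this bounds the last term of \eqref{eq:stage}. The other three terms are bounded by \eqref{eq:avg}, \eqref{eq:avg2} and \eqref{eq:int}.
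\end{proof}

\subsection{Error bounds}
We now combine the stages. Each one reduces the error in $L^2$, and (F1) limits the growth of the iterates in $H^p$. Interpolating between the two norms closes an induction and gives the main result.

\begin{theorem}\label{thm:main}
There are $R$, $\Lambda$ and $C$, depending only on $\Omega$, $\A$ and $\bar s$, with the following property. Let $2\le s\le\bar s$, let $u\in H^s(\Omega)$ solve \eqref{eq:pde}, and let $u^0\in H^s(\Omega)$. For all positive integers $M,n,N,N_b$ and $N'\ge N$, the output of Algorithm \ref{alg} satisfies
\begin{align}
\E\|u_n-u\|_{H^t(\Omega)}^2&\le C\varepsilon^{2(s-t)}\|u-u^0\|_{H^s(\Omega)}^2,\qquad 0\le t\le s,\label{eq:mainu}\\
\E\|v_n\|_{L^2(\Omega)}^2&\le C\varepsilon^{2(s+1)}\|u-u^0\|_{H^s(\Omega)}^2,\label{eq:mainv}
\end{align}
where
\begin{equation}\label{eq:eps}
\varepsilon=M^{-1}+(nN)^{-1/d}+(nN_b)^{-1/(d-1)}+(nN')^{-1/d'}+n^{-1/4}.
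\end{equation}
When $d=4$, the second term of \eqref{eq:eps} is to be multiplied by $\log^{1/4}(2nN)$.
\end{theorem}

\begin{proof}
Put $e^j=u^j-u$ and $w^j=u^j-u^0$, so that $e^j=e^0+w^j$. For fixed samples, $e^j$ and $v^j$ depend linearly on $e^0$. We may thus assume $\|e^0\|_s=1$. We take $\Lambda=\Lambda_0$ from Theorem \ref{thm:stage} and show that, for suitable $R$ and $A_0$,
\begin{equation}\label{eq:ind}
\rms\cE_{K_j}(e^{j-1})\le A_0K_j^{2-s},\qquad 1\le j\le J .
\end{equation}
For $j=1$ we have $\cE_R(e^0)\le C(1+T+T^{-1}R^3)\le C_1T$. So \eqref{eq:ind} holds if $A_0\ge C_1TR^{\bar s}$.

Assume \eqref{eq:ind} for the indices up to $j$. Apply Theorem \ref{thm:stage} to each of these stages, conditionally on the earlier ones. With (F1) we obtain
\begin{equation}\label{eq:three}
\begin{gathered}
\rms\|w^j\|_p\le CA_0\sum_{i\le j}K_i^{p-s}\le CA_0K_j^{p-s},\\
\rms\|e^j\|_0\le C\kappa^{-1}A_0K_j^{-s},\qquad
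\rms\big([e^j]_{K_j}+K_j^3\|v^j\|_0\big)\le CA_0K_j^{2-s}.
\end{gathered}
\end{equation}
Split the Fourier transform of $\Ext e^j=\Ext w^j+\Ext e^0$ at a frequency $\lambda\ge1$. This gives
\begin{equation}\label{eq:split}
\|e^j\|_t\le C\big(\lambda^t\|e^j\|_0+\lambda^{t-p}\|w^j\|_p+\lambda^{t-s}\big),\qquad 0\le t\le s .
\end{equation}
If $j<J$, take $\lambda=K_{j+1}=RK_j$ and $t=2$. By (F2) and the linearity of $P_\lambda$,
\[
\omega_\lambda(e^j)\le C\big(\lambda^{2-p}\|w^j\|_p+\lambda^{2-s}\big).
\]
Also $[e^j]_\lambda\le R^3[e^j]_{K_j}$. Inserting \eqref{eq:three} into these three bounds gives
\[
\rms\cE_\lambda(e^j)\le C\lambda^{2-s}\Big(A_0\big(\kappa^{-1}R^s+TR^{s-p}+T^{-1}R^{s+1}\big)+T\Big)\le C_2\lambda^{2-s}\Big(\frac{A_0}{R}+T\Big).
\]
The last step uses $\kappa=R^{\bar s+1}$, $T=R^{3\bar s+3}$ and $p=4\bar s+4$. The constant $C_2$ does not depend on $R$. We fix a dyadic $R\ge\max\{2,2C_2\}$ and then $A_0=T\max\{C_1R^{\bar s},2C_2\}$. This completes the induction.

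From now on $R$, $\Lambda$ and $A_0$ are constants. Using \eqref{eq:three} and \eqref{eq:split} with $j=J$ and $\lambda=K_J$, we find
\[
\rms\|e^J\|_t\le CK_J^{t-s},\qquad \rms\|v^J\|_0\le CK_J^{-s-1}.
\]
These bounds also hold when $J=0$, since $K_0=1$.

It remains to show that $K_J^{-1}\le C\varepsilon$. Since $\mathsf n(RK)\ge R^3\mathsf n(K)$, we have $n_1+\dots+n_{J+1}\le4\Lambda\,\mathsf n(K_{J+1})$. By the maximality of $J$, either $K_{J+1}>M$ or one of the four terms of $\mathsf n(K_{J+1})$ exceeds $n/(16\Lambda)$. Recall that $Z_K\le2K^{d-4}$ for $d\ge5$, that $Z_K=1+\log_2K\le K$ for $d=4$, and that $Z_K\le2$ for $d\le3$. In each case we get $K_{J+1}^{-1}\le C\varepsilon$, and $K_J^{-1}=RK_{J+1}^{-1}$.
\end{proof}

\begin{remark}\label{rem:cost}
The term $(nN')^{-1/d'}$ can be dropped from \eqref{eq:eps} if $d\ge11$ and $N'=N$. It can also be dropped if $d\le10$ and $N'\ge M^4N$, because it is then at most a weighted geometric mean of the first two terms. Taking $t=1/2$ and $u^0=0$ gives \eqref{eq:new}. For $d\ge5$, the choice
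\[
n=M^4,\qquad N=M^{d-4},\qquad N_b=M^{d-5}
\]
therefore gives root mean square error $O(M^{-(s-t)})$ in $H^t$ from $M^d$ values of $f$ and $M^{d-1}$ values of $g$.
\end{remark}

\begin{remark}
The case $t=s$ bounds the trained network in $H^s$. Control of its high order derivatives is thus a conclusion of Theorem \ref{thm:main}, whereas \eqref{eq:old} needs such control as an input. The initial guess may be a network of any architecture, trained beforehand by any optimizer, provided it lies in $H^s$. Finally, a loss with an $L^2$ boundary term does not control norms stronger than $H^{1/2}$ for arbitrary functions \cite{MZ}. The bounds for $t>1/2$ rely on the smoothness that the training preserves.
\end{remark}

\subsection{Optimality}
For $u^0=0$ the output lies in a fixed linear space of dimension at most $CM^d$. For $t<s$, the Kolmogorov $m$-width of the unit ball of $H^s(\Omega)$ in $H^t(\Omega)$ has order $m^{-(s-t)/d}$; see \cite{P}. So no other choice of fixed hidden layers of this width improves the term $M^{-1}$. The sampling terms are optimal without any restriction on the method.

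\begin{theorem}\label{thm:lower}
Let $2\le s\le\bar s$ and $0\le t\le s$. Consider a randomized algorithm that computes $\tilde u\in H^t(\Omega)$ from at most $S\ge1$ values of $f$ and $S_b\ge1$ values of $g$, at adaptively chosen points. There is a smooth solution $u$ of \eqref{eq:pde}, for suitable data, with $\|u\|_s\le1$ and
\[
\E\|\tilde u-u\|_t^2\ge c\big(S^{-1/d}+S_b^{-1/(d-1)}\big)^{2(s-t)}.
\]
\end{theorem}

\begin{proof}
We treat the two terms separately, each with a family $\psi_1,\dots,\psi_m$ of smooth functions.

For the first term, let $d_*=d$, $m=2S$ and $\ell=cm^{-1/d_*}$. Let $\psi_k=\ell^s\psi((\cdot-x_k)/\ell)$ be copies of a fixed bump function with disjoint supports in $\Omega$. Their boundary values vanish.

For the second term, let $d_*=d-1$, $m=2S_b$ and $\ell=cm^{-1/d_*}$. In a chart of $\Gamma$, take disjointly supported bumps $g_k=\ell^{s-1/2}\psi((\cdot-x_k)/\ell)$. Let $\psi_k$ solve $\A\psi_k=0$ and $\psi_k|_\Gamma=g_k$.

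In both cases $\|\sum_k\pm\psi_k\|_s\le C$ for all choices of signs. To see this, compute the integer order norms of the sum of the bumps from their disjoint supports, interpolate, and in the second case apply \eqref{eq:reg}. Scaling and \eqref{eq:reg} also give
\[
\|\psi_k\|_\sigma\asymp\ell^{s-\sigma+d_*/2}
\]
for each fixed $\sigma\ge2$ that is an integer in the first case and a half-integer in the second. Fix such a $\sigma>\bar s$. The interpolation inequality for the orders $t<\sigma<\sigma+1$ then implies $\|\psi_k\|_t\ge c\ell^{s-t+d_*/2}$.

Let $u=C^{-1}\sum_k\pm\psi_k$ with independent fair signs. One of the two data functions vanishes, and each value of the other depends on at most one sign. Reveal that sign to the algorithm at each query. Conditionally on the algorithm's own randomness and on the revealed signs, the output is fixed, while at least $m/2$ signs remain independent and fair. Since $H^t(\Omega)$ is a Hilbert space, the mean squared error is at least
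\[
\frac{m}{2C^2}\min_k\|\psi_k\|_t^2\ge c\,\ell^{2(s-t)}.
\]
Some fixed choice of signs attains at least this average.
\end{proof}

With $S=nN$ and $S_b=nN_b$, this matches the sampling terms of \eqref{eq:mainu}. It also shows that the dimension-independent sampling exponents in \eqref{eq:old} cannot in general be kept in a bound that includes training.

\section{Concluding remarks}
With a suitable choice of hidden layers and restarts, stochastic gradient descent--ascent on the loss of Huo and Liu has an a priori error bound. In dimension at least five, the bound is optimal in the amounts of interior and boundary data. From dimension eleven on, a single batch per iteration suffices for this.

The result has several limits. It concerns Algorithm \ref{alg}, in which only the output layers are trained, and does not cover gradient training of the hidden layers. The constants are large and depend on $d$, so the schedule is not a practical tuning, and we report no experiments. We do not claim that the term $n^{-1/4}$, the threshold $d\ge11$, or the sampling rates for $d\le4$ are optimal. Nonsmooth domains and nonlinear equations would need further arguments.

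\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop}]
We first prove (F1)--(F4) for $\Phi_K^0=(\varphi_{l,k})_{(l,k)\in I_K}$. Norms of functions defined on $\R^d$ are taken over $\R^d$. Every derivative of $\varphi$ is $O(e^{-|y|^2})$. Since $\varphi$ is even and positive, there is $c_0\in(0,1)$ such that $\hat\varphi(\zeta)=\int\varphi(y)e^{-iy\cdot\zeta}dy\ge\hat\varphi(0)/2$ for $|\zeta|\le c_0$. Let $\Pi_0$ be the Fourier projection onto $\{|\zeta|\le c_0\}$, and for $l\ge1$ let $\Pi_l$ be the projection onto $\{c_02^{l-1}<|\zeta|\le c_02^l\}$.

We use the following standard fact. If $\|w_l\|_0+2^{-l(p+1)}\|w_l\|_{p+1}\le b_l$ for all $l\ge0$, then
\begin{equation}\label{eq:LP}
\Big\|\sum_lw_l\Big\|_\sigma^2\le C\sum_l4^{l\sigma}b_l^2,\qquad 2\le\sigma\le p,
\end{equation}
with $C$ independent of $h$. Indeed, $2^{j\sigma}\|\Pi_jw_l\|_0\le C2^{-|j-l|}2^{l\sigma}b_l$, and Young's inequality for sequences applies.

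\emph{Property (F1).}
Put $\mathcal S_la=\sum_ka_k\varphi_{l,k}$ for $a\in\ell^2(\mathbb Z^d)$. The sums $\sum_k|\partial^\alpha\varphi(y-hk)|$ are bounded in $y$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:level}
\|\mathcal S_la\|_0+2^{-l(p+1)}\|\mathcal S_la\|_{p+1}\le C4^{-l}|a| .
\end{equation}
Now (F1) follows from \eqref{eq:LP}.

\emph{Property (F2).}
Let $h\le1$. For $w\in L^2(\R^d)$ with spectrum in $\{|\zeta|\le c_0\}$, let $\tilde w$ have Fourier transform $\hat w/\hat\varphi$, and set
\[
\mathcal Qw=h^d\sum_k\tilde w(hk)\varphi(\cdot-hk).
\]
By Poisson summation, $h^d\sum_k|\tilde w(hk)|^2=\|\tilde w\|_0^2$ and
\[
\widehat{\mathcal Qw}(\zeta)=\hat\varphi(\zeta)\sum_{m\in\mathbb Z^d}\widehat{\tilde w}(\zeta-2\pi m/h).
\]
The summands have disjoint supports, and the term $m=0$ equals $\hat w$. Since $\hat\varphi$ decays rapidly, $\|\mathcal Qw-w\|_{p+1}\le\gamma(h)\|w\|_0$, where $\gamma(h)\to0$ as $h\to0$.

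Let $\mathcal Q_l$ be the operator $\mathcal Q$ in the variable $2^lx$, and put $\mathcal T=\sum_l\mathcal Q_l\Pi_l$. By scaling, \eqref{eq:LP} applies to the functions $\mathcal Q_l\Pi_lw-\Pi_lw$ with $b_l=2\gamma(h)\|\Pi_lw\|_0$. Hence $\|\mathcal Tw-w\|_\sigma\le C\gamma(h)\|w\|_\sigma$ for $2\le\sigma\le p$, with $C$ independent of $h$. We fix $h$ so that $C\gamma(h)\le1/2$. The Neumann series then defines $\mathcal T^{-1}$ on all these spaces, with norm at most $2$.

For $w\in H^2(\Omega)$, apply $\mathcal T$ to $w'=\mathcal T^{-1}\Ext w$. This gives $\Ext w=\sum_l\mathcal S_la_l$, where $a_l$ is linear in $w$ and $|a_l|\le C4^l\|\Pi_lw'\|_0$. Thus
\[
\sum_l4^{l(\sigma-2)}|a_l|^2\le C\|w\|_\sigma^2,\qquad 2\le\sigma\le p .
\]
Let $P_Kw$ consist of the coefficients with indices in $I_K$. Then $|P_Kw|\le C\|w\|_2$.

By \eqref{eq:level} and \eqref{eq:LP}, the omitted levels $2^l>K$ contribute at most $CK^{-\sigma}\|w\|_\sigma$ in $L^2$ and $CK^{2-\sigma}\|w\|_\sigma$ in $H^2$. The other omitted indices satisfy $|2^lx-hk|>\sqrt K$ on $\bar\Omega$. They contribute at most $CK^{d/2}e^{-K/2}\|w\|_2\le CK^{-p}\|w\|_2$ in $C^2(\bar\Omega)$. This proves the $L^2$ and $H^2$ bounds for $\delta_Kw$. The boundary bound follows from the trace inequality $\|w\|_{0,\Gamma}\le C\|w\|_0^{3/4}\|w\|_2^{1/4}$.

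\emph{Properties (F3) and (F4).}
The Gaussian decay of the derivatives of $\varphi$ gives
\[
\sum_k|\partial^\alpha\varphi_{l,k}(x)|\,|\partial^{\alpha'}\varphi_{l,k}(y)|\le C2^{l(d-4+|\alpha|+|\alpha'|)}\exp(-4^{l-1}|x-y|^2).
\]
Summing over $2^l\le K$ with $x=y$ gives (F3). For $d\ge5$ the exponent $d-4+|\alpha|+|\alpha'|$ is positive, and the same sum gives (F4).

\emph{The first layer.}
As $\epsilon\to0$, the functions \eqref{eq:first} converge to $x_i$ and $x_i^2$ in $C^p(\bar\Omega)$. There are finitely many dyadic $K\le K_{\max}$. For small $\epsilon$ we therefore have $|\partial^\alpha(\Phi_K-\Phi_K^0)|\le K^{-p-d}$ on $\bar\Omega$, for all these $K$ and all $|\alpha|\le p$. Keep the same maps $P_K$. Passing from $\Phi_K^0$ to $\Phi_K$ changes the left side of (F1) by at most $C|a|$, and that of the remainder bound in (F2) by at most $CK^{2-p}\|w\|_2$. It changes the left sides of (F3) and (F4) by at most $C$, and their right sides are bounded below. All four properties therefore persist, with constants independent of $K_{\max}$.
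\end{proof}

\end{document}
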